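# How Deep Must Graph Attention Be? Bottlenecks and Remedies

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention-based graph neural networks (GNNs) weigh neighbors by edge attention and layers by hop attention. Lee et al. (2023) merged the two into cumulative attention matrices and studied how these degenerate with depth. We ask the opposite question: at what depth can they add up to *any* matrix, such as any pattern of global attention? We answer it on every connected graph, up to a polylogarithmic factor. On $n$ nodes, the required depth is $\max\{1/h,\ n^2/\mu\}$. Here $h$ is the vertex expansion, and $\mu$ is the least cost of covering the nodes by sets of at most half the nodes, where a set costs its size times the size of its boundary. Signed edge attention reaches this depth with one head. Softmax or symmetrically normalized attention reaches it with two heads, even with nearly uniform scores. The same formula gives the number of graph-supported factors needed to write every matrix as a product.

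## 1. Introduction

GNNs propagate features along edges, and graph attention learns the weights of this propagation. *Edge attention* decides how much a node takes from each neighbor. *Hop attention* decides how much each layer contributes to the node's output. Lee et al. (2023) described both with one object, the cumulative attention matrix $T^{(k)}$. They showed that it smooths or vanishes in several standard models, and designed AERO-GNN to resist this.

How much depth does graph attention need in the first place? The network applies $\sum_k T^{(k)}$ to its input, so a natural target is the depth at which this sum can be any matrix. Prior work does not determine that depth. Edge-variant graph filters (Coutino et al., 2019) have a similar form and are fitted numerically. Ye (2016) showed that $O(n)$ tridiagonal factors express every complex matrix. The closest result, by Kar et al. (2021), states that $n$ graph-supported factors express almost every complex matrix if the graph has a Hamiltonian cycle. They leave open when fewer factors suffice and whether that hypothesis can be removed.

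Our contributions are as follows.

1. **Lower bound.** We identify two bottlenecks of shallow attention. One of them can be polynomially more severe than the diameter, the expansion and the number of parameters suggest.
2. **Upper bound.** We prove that, up to a polylogarithmic factor, there is no third bottleneck on any connected graph. For undirected graphs, this also resolves both points left open by Kar et al., up to that factor.

## 2. Preliminaries

**Graphs.** Let $G=(V,E)$ be connected, with $n\ge2$ nodes and $m$ edges. For $S\subseteq V$, let $\partial S$ be the set of nodes outside $S$ with a neighbor in $S$, and let $N[S]=S\cup\partial S$. A matrix is *$G$-sparse* if its off-diagonal nonzero entries lie on edges. Thus self-loops are allowed. We write $E_{ab}=e_ae_b^\top$, and $P_S$ for the coordinate projection onto $S$. Logarithms are to base 2.

**Edge Attention.** Layer $k$ has a $G$-sparse matrix $\mathcal A^{(k)}=(\alpha^{(k)}_{ij})$. *Signed* attention allows entries of both signs. *Positive* attention starts from positive scores $\check\alpha_{ij}$ on edges and self-loops, with row sums $r_i$. It sets $\alpha_{ij}=\check\alpha_{ij}/r_i$ (softmax) or $\alpha_{ij}=\check\alpha_{ij}/\sqrt{r_ir_j}$ (the symmetric normalization of AERO-GNN).

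**Hop Attention.** Layer $k\ge 0$ also has a real diagonal matrix $\Gamma^{(k)}=\operatorname{diag}(\gamma_i^{(k)})$. The cumulative attention is
$$T^{(k)}=\Gamma^{(k)}\mathcal A^{(k)}\cdots\mathcal A^{(1)}.$$

## 3. Theoretical Analysis on Attention Depth

### 3.1 Total Attention

**Definition 1.** The *total attention* of a head of depth $K$ is $\sum_{k=0}^KT^{(k)}$. For several heads, it is the sum over the heads. A model is *universal* if its total attention can equal every real $n\times n$ matrix.

We treat the attention coefficients as free variables. Our lower bound therefore covers every rule for computing them.

### 3.2 Theoretical Problems of Shallow Graph Attention

**Problem 1: Narrow Cuts.** A set $S$ receives only $|\partial S|$ numbers per layer and channel. This is measured by the vertex expansion
$$h=\min_{0<|S|\le n/2}\frac{|\partial S|}{|S|}.$$

**Problem 2: Redundant Coefficients.** A set $S$ may contain about $|S|^2$ edges. We show that, in the long run, they contribute only $O(|S||\partial S|)$ degrees of freedom per layer. This suggests the following parameter.

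**Definition 2.** The *cost* of $S$ is $|S||\partial S|$. Let $\mu$ be the least total cost of a cover of $V$ by sets of size at most $n/2$, and let
$$\tau(G)=\max\{1/h,\ n^2/\mu\}.$$

A singleton costs its degree, so $n\le\mu\le2m$ and $1\le\tau\le n$.

**Theorem 1.** *If $K<\tau/(13p(p+1))$, then the total attention of $p$ heads of depth $K$ lies in a proper algebraic subset of $\mathbb R^{n\times n}$, even with arbitrary signed coefficients.*

Particular architectures can be more limited. GPRGNN and DAGNN fix their edge attention. FAGCN and AERO-GNN use scores of the form $f(a_i+b_j)$, since any activation inside the score acts entrywise on a concatenation. (Brody et al., 2022, pointed out the limits of this form for GAT.)

**Proposition 1.** *On every graph, one head needs $K\ge n-1$ to be universal if its edge attention is fixed. It needs $K\ge(n-1)/3$ if its scores are $f(a_i^{(k)}+b_j^{(k)})$, with $f$ and the normalization smooth.*

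All proofs are in Appendix A.

## 4. Proposed Construction

### 4.1 Overview

We assemble a matrix from blocks. Each row of a block is an *agent*, which moves through the graph and accumulates inputs from adjacent nodes. Three ideas make this efficient.

- **Shared inputs.** Suppose that each agent, taken alone, could be supplied with inputs by some routing. Then one generic linear propagation supplies all agents at once.
- **Prices.** Agents compete for nodes. By duality, it suffices to find a cheap plan for one agent under arbitrary node prices. If no such plan existed, we could build a cover of cost below $\mu$.
- **Scales.** A plan is a hierarchy of caches, one for each dyadic time scale. Independent random plans rarely collide.

### 4.2 Theoretical Merits

Let $K_0=C\,\tau(G)\log^{16}n$, where $C$ is a sufficiently large absolute constant.

**Theorem 2.** *For $K\ge K_0$, every real $n\times n$ matrix is a product of $K$ real $G$-sparse matrices.*

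By Theorem 1, at least $\tau/26$ factors are necessary.

**Theorem 3.** *Let $K\ge K_0$. The following hold with $\Gamma^{(k)}=0$ for all $k<K$.*

*(a) For every $\varepsilon>0$, one signed head with edge attention in $(-\varepsilon,\varepsilon)$ is universal.*

*(b) Fix either normalization, and confine the positive scores to any nonempty open set. Then one head attains a nonempty open set of matrices, and two heads are universal.*

For example, all scores in (b) may lie within one percent of uniform.

## 5. Examples

**Corollary 1.** *(a) If $h$ is bounded below by a positive constant, then $\tau=\Theta(n^2/m)$, whatever the degrees.*

*(b) If $G$ is $k$-connected with $k\le n/2$, then $\tau\le n/k$, with equality if $G$ is $k$-regular.*

The next two graphs show that $\mu$ cannot be replaced by the number of edges. Both have $\Theta(n^{3/2})$ edges and diameter $O(\log n)$.

| Graph | $n^2/m$ | $1/h$ | $\tau$ |
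|---|---|---|---|
| Cubic expander, with a clique added on $n^{3/4}$ of its nodes | $\Theta(\sqrt n)$ | $O(1)$ | $\Theta(\sqrt n)$ |
| Cubic expander on $\sqrt n$ nodes, each replaced by a $\sqrt n$-clique | $\Theta(\sqrt n)$ | $O(\sqrt n)$ | $\Theta(n)$ |

In the first graph, a small dense core speeds up the whole network, although almost all nodes have degree three. By Proposition 1, additive scores cannot use this speedup.

## 6. Discussion

Our problem is related to routing by matchings (Alon et al., 1994) and to acquaintance time (Benjamini et al., 2014). The bottleneck count in Proposition 4.4 of the latter is a precursor of $\mu$. The two problems nevertheless have different answers. Acquaintance time can be $\Theta(n^{3/2})$, whereas $\tau\le n$, because linear propagation can broadcast and tokens cannot.

Several tools are borrowed. Cutting time into windows follows I/O lower bounds (Hong and Kung, 1981). Serving many receivers with one generic code comes from network coding (Koetter and Médard, 2003). We also use region growing (Leighton and Rao, 1999), random delays (Leighton et al., 1994), time-expanded flows (Ford and Fulkerson, 1958), standard uncrossing of vertex cuts, and degenerations of the kind used for border rank. The passage from generic matrices to all matrices follows Ye (2016), adapted to the reals. What is new is the formula for the depth, its lower bound, and the conversion of covering cost into a schedule.

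The results have limits. The exponent 16 is not optimized, and on Hamiltonian graphs with $\tau=\Theta(n)$ the bound of Kar et al. is sharper. We do not bound the hop coefficients, so Theorem 3 concerns exact expressiveness and does not address conditioning or training. We also do not know whether a single positive head is universal at this depth.

## A. Proofs

### A.1 Regarding Problems 1 and 2

**Proof of Theorem 1.** Suppose that the total attention lies in no proper algebraic subset. It is polynomial in the coefficients, so its Jacobian has rank $n^2$ somewhere. For one head and an input $x\in\mathbb R^n$, write $H^{(0)}=x$, $H^{(k)}=\mathcal A^{(k)}H^{(k-1)}$ and $Z=\sum_k\Gamma^{(k)}H^{(k)}$.

Fix a nonempty $S$ with $c=|S|\le n/2$, and let $b=|\partial S|$. If $x_S=0$, then $Z_S$ is a linear function of $H^{(0)}_{\partial S},\dots,H^{(K-1)}_{\partial S}$. So the $S\times(V\setminus S)$ block of the total attention has rank at most $pKb$. A generic such block has rank $c$. Hence $pK\ge1/h$.

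Now consider, in one head, the coefficients $\alpha_{ij}^{(k)}$ with $i$ or $j$ in $S$, and $\gamma_i^{(k)}$ with $i\in S$. We bound the dimension spanned by their partial derivatives. If $b\ge c$, there are at most $4Kbc+c$ such coefficients.

If $b<c$, cut the layers into at most $Kb/c+1$ windows of at most $\lceil c/b\rceil$ layers. Within a window, these coefficients act only through one linear map:

- Its inputs are the initial $H_S$ and the successive values of $H_{\partial S}$. There are at most $3c$ of them.
- Its outputs are the final $H_S$, the increment of $Z_S$, and the successive sums $\sum_{j\in S}\alpha^{(k)}_{ij}H_j^{(k-1)}$ for $i\in\partial S$. There are at most $4c$ of them.

Each output depends only on earlier inputs. So, with the other coefficients fixed, the total attention is a polynomial in the entries of these maps and the $c$ numbers $\gamma_i^{(0)}$. The span thus has dimension at most $12c^2(Kb/c+1)+c$.

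In both cases the dimension is at most $13(Kbc+c^2)\le13bc(K+1/h)$. Summing over an optimal cover and over the heads gives
$$n^2\le13p\mu(K+1/h)\le13p(p+1)\mu K.\qquad\square$$

**Proof of Proposition 1.** The total attention is a smooth function of $n(K+1)$ or $n+3nK$ real variables, respectively. Its image has measure zero if there are fewer than $n^2$ variables. $\square$

### A.2 Regarding Routing

A *$t$-batch* is a set of disjoint pairs of nodes that can be joined by paths of at most $t$ nodes each, with every node on at most $t$ of the paths. Place a token on every node. A *step* swaps the tokens along the edges of a matching.

**Lemma 1.** *For every $t$-batch, there are $O(t\log^3n)$ steps during which the two tokens of each pair are adjacent at some time.*

*Proof.* We may assume that $t\le n$ is an integer. Let $q=\lceil c\log n\rceil$ for a large constant $c$. Take a maximal family of disjoint connected sets of $3q$ nodes, called *clusters*. The clusters and the components of the rest of $G$ are the *cells*. Each cell has at most $3q$ nodes.

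Split each cluster into three numbered parts of size $q$. For each pair, there is an $r$ such that the pair avoids all parts numbered $r$. Steps can be undone, so we may handle the three values of $r$ separately. Fix $r$, and call the nodes of these parts *berths*.

Cut each path at all its nodes that lie in clusters. This divides it into at most $t$ *hops*, each meeting at most three cells. A cell meets at most $6qt$ hops in total.

Give each pair an independent uniform delay $\delta\in\{1,\dots,6qt\}$, and schedule its $i$-th hop at time $\delta+i$. The number of hops meeting a given cell at a given time is a sum of independent indicators with mean at most 1. By a Chernoff bound and a union bound, some choice of delays keeps all these numbers at most $q/2$.

For a pair $(a,b)$, we move the token from $a$. In a non-final hop, exchange it with the token on a berth of the cluster where the hop ends. At any time, at most $q/2$ berths of a cluster hold travelling tokens, and at most $q/2$ are requested. So distinct free berths exist. An exchange takes $O(q)$ steps inside the hop's cells and leaves all other tokens in place. In the final hop, carry the token next to $b$ and undo those steps. The tokens at the nodes $b$, and the tokens waiting to start, are not on berths and so stay in place.

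Each hop shares a cell with at most $3q/2$ simultaneous hops. By greedy coloring, each time takes $O(q^2)$ steps. There are $O(qt)$ times. $\square$

**Lemma 2.** *Any two disjoint sets $X,Y$ of equal size can be paired by a $t_*$-batch, where $t_*=O(h^{-1}\log n)$.*

*Proof.* Form the network on $V\times\{0,\dots,D\}$ with arcs $(x,i)\to(x',i+1)$ for $x'\in N[x]$. It suffices to find $|X|$ disjoint paths from $X\times\{0\}$ to $Y\times\{D\}$. If there are none, Menger's theorem gives a separator with layers $C_i$ and $\sum_i|C_i|<|X|$.

Delete the separator. Let $S_i$ be the part of layer $i$ reachable from $X\times\{0\}$, and let $S'_i$ be the part that can reach $Y\times\{D\}$. These sets are disjoint. By symmetry, we may assume $|S_i|\le n/2$ for at least $(D-1)/2$ indices $i<D$.

Put $\sigma_i=|S_i|-\sum_{i'>i}|C_{i'}|$. Then $\sigma_0\ge1$ and $\sigma_{i+1}\ge\sigma_i+|\partial S_i|$. At each of the indices above, $\sigma_{i+1}\ge(1+h)\sigma_i$. Thus $(1+h)^{(D-1)/2}\le n$. As $h\le2$, this fails for some $D=O(h^{-1}\log n)$. $\square$

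### A.3 Regarding Shared Inputs

Using binary labels, choose sets $U_1,\dots,U_\ell$ with $\ell=2\lceil\log n\rceil$ such that, for all $a\ne b$, some $U_r$ contains $b$ but not $a$. A *shear of type $r$* is a matrix $I+P_{V\setminus U_r}BP_{U_r}$ with $B$ $G$-sparse.

A *round* is a product $S_1\cdots S_\ell DS'_\ell\cdots S'_1$, where $S_r,S'_r$ are shears of type $r$ and $D$ is invertible and diagonal. The identity is a round. Inverses and diagonal conjugates of rounds are rounds.

Let $\mathcal F_t$ be the set of products of $t$ rounds, and let $\mathcal G_t$ be its Euclidean closure in $GL_n(\mathbb R)$. Both are invariant under inversion and diagonal conjugation, and $\mathcal G_t\mathcal G_{t'}\subseteq\mathcal G_{t+t'}$.

Call $Q$ a *$t$-direction* if $\mathcal G_t$ contains matrices $I+\varepsilon Q+o(\varepsilon)$ as $\varepsilon\downarrow0$.

**Lemma 3.** *(a) Every $G$-sparse matrix is a 1-direction.*

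*(b) The sum of a $t$-direction and a $t'$-direction is a $(t+t')$-direction.*

*(c) If $Q$ is a $t$-direction and $g\in\mathcal G_{t'}$, then $g^{-1}Qg$ is a $(t+2t')$-direction.*

*(d) If $Q$ is a $t$-direction and $X\cap Y=\emptyset$, then $I+P_YQP_X\in\mathcal G_t$.*

*Proof.* For (a), assign each off-diagonal entry to one shear, and assign the diagonal to $D$. Parts (b) and (c) follow by multiplying and conjugating.

For (d), let $D_\varepsilon$ be diagonal, with entries $\varepsilon^{-1/2}$ on $Y$, $\varepsilon^{1/2}$ on $X$, and 1 elsewhere. Conjugation by $D_\varepsilon$ multiplies the $Y\times X$ entries by $\varepsilon^{-1}$ and all other entries by at most $\varepsilon^{-1/2}$. Hence $D_\varepsilon(I+\varepsilon Q+o(\varepsilon))D_\varepsilon^{-1}\to I+P_YQP_X$. $\square$

A *signed swap* of a batch is a signed permutation matrix that exchanges each pair and fixes all other basis vectors.

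**Lemma 4.** *For every $t\ge 1$ and $A\subseteq V$, there is a matrix $F(\theta)$ of Laurent polynomials in real parameters with the following properties.*

1. *Wherever it is defined, $F(\theta)\in\mathcal G_{O(t\log^4n)}$ and $F(\theta)e_a=e_a$ for all $a\in A$.*
2. *For every $t$-batch avoiding $A$, including the empty one, some $F(\theta)$ is a signed swap of that batch.*

*Proof.* Let $t'=O(t\log^3n)$ be three times the bound of Lemma 1. Put
$$Q=\sum_{k=0}^{t'}g_k^{-1}B_kg_k,\qquad g_k=R_k\cdots R_1,$$
where the parameters describe arbitrary rounds $R_k$ and arbitrary $G$-sparse $B_k$. Writing $Q=B_0+R_1^{-1}(B_1+R_2^{-1}(\cdots)R_2)R_1$ shows that $Q$ is a $(3t'+1)$-direction.

For disjoint pairs $(a,b)$, let $\Delta=\sum E_{ab}$. Then
$$(I+\Delta)(I-\Delta^\top)(I+\Delta)\tag{1}$$
is a signed swap. If the pairs are edges, each factor is a round. So the $g_k$ can follow the steps of Lemma 1, up to signs. When the tokens from $a,b$ are at adjacent nodes $u,v$, we have $g_k^{-1}E_{uv}g_k=\pm E_{ab}$. Therefore $Q$ can equal any matrix supported on the entries $(a,b)$ and $(b,a)$ of a given $t$-batch.

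Let $F$ be the product of $3\ell$ factors $I+P_{V\setminus U_r}QP_{U_r\setminus A}$, each with its own parameters, where $r$ runs three times through $1,\dots,\ell$. Lemma 3(d) gives property 1. For a batch avoiding $A$, each run can produce one factor of (1), by assigning each entry to a set $U_r$ that separates it. This gives property 2. $\square$

### A.4 Regarding Prices

Until the end of the block construction in A.5, $n$ exceeds a large absolute constant. For a large constant $c_1$, put $\Lambda=c_1(n/\mu)\log^4n$, and define $J$ by
$$\Lambda n/64<2^J\le\Lambda n/32.$$
Then $1\le J\le2\log n$.

**Definition 3.** A *plan* consists of nodes $z_0,\dots,z_J$, paths $p_j$ from $z_0$ to $z_j$ with at most $2^j$ nodes, and sets $M_0\subseteq\dots\subseteq M_J$ of sizes $s_j$, such that:

- **(P1)** Every node of $M_0$ is adjacent to $z_0$, and $M_J$ contains no $z_j$.
- **(P2)** $s_j\in\{s_{j-1},2s_{j-1}\}$, and $s_J\ge n/3072$.
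- **(P3)** If $s_j=2s_{j-1}$, a specified $O(2^j\log n)$-batch pairs $M_j\setminus M_{j-1}$ with $M_{j-1}$.

With $q_j=2^{j-J}s_J/s_j$, the *load* of the plan at a node $x$ is
$$L(x)=\sum_{j=0}^Jq_j\big(\mathbf 1[x=z_j]+2^{-j}\mathbf 1[x\in p_j]\big).$$

**Lemma 5.** *There is a distribution on plans with $\mathbb E L(x)=O(\log n/n)$ for every $x$.*

*Proof.* Consider *prices* $y:V\to[1,\infty)$ with total $y(V)=2n$. We will find a plan with $\sum_xy(x)L(x)=O(\log n)$. Applying this to $y=1+n\nu$ for each probability vector $\nu$, the minimax theorem then gives the lemma.

Walks below may stay in place. For an integer $t\ge1$, define
$$f_t(S)=|S|+t|\partial S|,\qquad \phi_v(t)=\min_{S\ni v}f_t(S),\qquad \psi_v(t)=\min\sum_{i=1}^ty(v_i),$$
where the last minimum is over walks $v=v_0,v_1,\dots,v_t$. The function $\phi_v$ is nondecreasing, and
$$\max\{\deg v,\min(n,t)\}\le\phi_v(t)\le n.$$

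**Step 1: Region growing.** *If $Z\neq\emptyset$ and $\psi_v(t)\ge\Psi>0$ for all $v\in Z$, then some $W\supseteq Z$ has $f_t(W)\le8nt/\Psi$.*

Let $d(x)$ be the least price of a walk from $Z$ to $x$, not counting its first node. Let $W_\rho=\{x:d(x)\le\rho\}$. If $x\in\partial W_\rho$, then $\rho<d(x)\le\rho+y(x)$. Averaging over $\rho\in[0,\Psi/2]$ gives a set $W=W_\rho$ with $|\partial W|\le4n/\Psi$.

Each $x\in W$ is reached at price at most $\Psi/2$, hence in fewer than $t$ steps. Staying at $x$ afterwards shows $\Psi\le\Psi/2+ty(x)$. So $y(x)\ge\Psi/(2t)$, and $|W|\le4nt/\Psi$. This proves the claim.

Taking $Z=\{v\}$ gives
$$\phi_v(t)\psi_v(t)\le8nt.\tag{2}$$

**Step 2: Covering the bad nodes.** Call $v$ *bad* if $y(v)>\Lambda\deg v$, or if $\psi_v(t)>\Lambda\phi_v(t)$ for some $t\in\{1,2,4,\dots,2^J\}$. *The bad nodes can be covered by sets of size at most $n/2$ at total cost at most $\mu/4$.*

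Cover the first kind by singletons, at cost at most $2n/\Lambda$. For the second kind, (2) gives $\Lambda\phi_v(t)^2<8nt\le\Lambda n^2/4$, so $\phi_v(t)<n/2$. Sort these nodes into $O(\log^3n)$ classes, according to $t$ and powers of two $s,d$ with
$$s/2<\phi_v(t)\le s,\qquad d\le\deg v<2d.$$

Let $Z$ be a nonempty subset of one class, and put $b=s/t$. We will cover half of $Z$ at cost at most $80n/\Lambda$. Step 1, with $\Psi=\Lambda s/2$, gives $W\supseteq Z$ with
$$b|N[W]|\le b|W|+s|\partial W|\le16n/\Lambda.\tag{3}$$
If $d\le2b$, singletons cover $Z$ at cost at most $4b|W|\le64n/\Lambda$. So assume $d>2b$.

For each $v\in Z$, choose $S_v\ni v$ attaining $\phi_v(t)$. Then $|S_v|\le s$, $|S_v|<n/2$ and $|\partial S_v|\le b$.

If $u\notin N[S_v]$ and $v\notin N[S_u]$, then $S_u$ and $S_v$ are disjoint. To see this, put $S'_u=S_u\setminus N[S_v]\ni u$, and define $S'_v$ symmetrically. We have
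$$\partial S'_u\subseteq(\partial S_u\setminus S_v)\cup(S_u\cap\partial S_v).$$
Adding this bound to its mirror image gives $|\partial S'_u|+|\partial S'_v|\le|\partial S_u|+|\partial S_v|$. If $S_u$ met $S_v$, the total size would strictly decrease, contradicting minimality.

On $Z$, draw an arc $u\to v$ when $u\ne v\in N[S_u]$. Repeatedly select a node whose out-degree is at least its in-degree in the remaining digraph, and delete it with all its in- and out-neighbors. For the selected nodes $u$, the sets $S_u$ are disjoint, and the sets $N[S_u]$ together contain at least half of $Z$.

Cover $Z\cap N[S_u]$ by $S_u\cap W$ and the singletons of $Z\cap\partial S_u$.

- Since $\partial(S_u\cap W)\subseteq\partial S_u\cup(S_u\cap\partial W)$, the first set costs at most $b|S_u\cap W|+s|S_u\cap\partial W|$.
- Since $N[u]\subseteq N[W]\cap N[S_u]$, we have $|S_u\cap N[W]|\ge d-b>d/2$. So the singletons cost at most $2db\le4b|S_u\cap N[W]|$.

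By disjointness and (3), the total is at most $80n/\Lambda$. Repeating $O(\log n)$ times in each class covers all bad nodes at cost $O(n\log^4n/\Lambda)$. This is at most $\mu/4$ when $c_1$ is large.

**Step 3: Choosing the nodes $z_j$.** Let $\kappa\le\mu/4$ be the cost of this cover. Let $V_0$ be the set of uncovered nodes, none of which is bad, and let $e(V_0)$ count the edges inside it. At most $\kappa$ edges leave $V_0$. Completing the cover with singletons gives $\mu\le2\kappa+2e(V_0)$. Hence
$$e(V_0)\ge\mu/4\ge y(V)/\Lambda.$$
Orient each edge inside $V_0$ toward an endpoint of larger or equal price. Some $u\in V_0$ then has at least $y(u)/\Lambda$ out-neighbors.

Let $\Psi_j$ be the least price of a walk with $2^j$ nodes that starts at $u$, counting $u$. Then $\Psi_0=y(u)$ and $\Psi_j\ge2^j$. Also $\Psi_{j-1}\le\Psi_j\le2\Psi_{j-1}$, by truncating a walk or repeating each of its nodes. Every out-neighbor $v$ satisfies $y(u)\le y(v)\le\Lambda\deg v$, so
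$$\Psi_j\le y(u)+y(v)+\psi_v(2^j)\le3\Lambda\phi_v(2^j).$$

Let $s_j$ be the least element of $\{1,2,4,\dots\}$ that is at least $\Psi_j/(48\Lambda)$. Then (P2) holds, and for every out-neighbor $v$,
$$s_j\le\max\{1,\phi_v(2^j)/8\}\le n.\tag{4}$$
Moreover, $u$ has at least $s_0$ out-neighbors. Let $M_0$ consist of $s_0$ of them, called *ports*.

Let $z_j$ be the first cheapest node on a walk attaining $\Psi_j$, and let $p_j$ be a path from $u$ to $z_j$ within that walk. Then $z_0=u$. Either $z_j=u$ or $y(z_j)<y(u)$, so no $z_j$ is a port. Both $2^jy(z_j)$ and $y(p_j)$ are at most $\Psi_j$. Therefore
$$\sum_xy(x)L(x)\le\sum_j2q_j2^{-j}\Psi_j=2^{1-J}s_J\sum_j\frac{\Psi_j}{s_j}\le2^{1-J}n\cdot48\Lambda(J+1)=O(\log n).$$

**Step 4: Choosing the sets $M_j$.** We construct these in order. Each node of $M_j$ will have a walk to a port, and each port will be used by exactly $s_j/s_0$ nodes. Ports use trivial walks.

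If $s_j=s_{j-1}$, put $M_j=M_{j-1}$. Otherwise, write
$$s=s_{j-1},\qquad a=s/s_0,\qquad D=8(J+1)2^j,\qquad B=M_{j-1}\cup\{z_0,\dots,z_J\}.$$
Take the network of Lemma 2 with unit node capacities. Give each port $v$ a supply of $a$, which may enter at any node $(v,i)$. The sinks are the nodes $(x,D)$ with $x\notin B$. We claim that all $s$ units can be routed.

Otherwise, there is a cut of capacity less than $s$. Let $R$ be the set of ports whose supply is not cut, and let $C_i$ be the set of cut nodes in layer $i$. Then $\sum_i|C_i|<a|R|\le s$.

Let $S_i$ be the part of layer $i$ reachable after deleting the cut. Then
$$S_i\supseteq R\setminus C_i,\qquad S_{i+1}\supseteq N[S_i]\setminus C_{i+1},\qquad S_D\subseteq B.$$
Telescoping shows that every $|S_i|$, and also $\sum_{i<D}|\partial S_i|$, is at most $|B|+s$.

The inclusion $R\subseteq C_i$ holds for fewer than $a\le D/2$ indices. So for some $i<D$, the set $S_i$ contains a port $v$ and satisfies $|\partial S_i|\le2(|B|+s)/D$. It follows that
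$$\phi_v(D)\le3(|B|+s)\le6s+3(J+1).$$
However, (4) gives $\phi_v(D)\ge16s$, and also $\phi_v(D)\ge\min(n,D)\ge8(J+1)$. Averaging these two bounds gives a contradiction.

An integral flow now provides $s$ distinct nodes outside $B$, with $a$ of them joined to each port. Their walks have at most $D+1$ nodes, and each node lies on at most $D+1$ walks. Add the new nodes to $M_{j-1}$, and pair them with the old nodes port by port. Join each pair through its port. Lengths and congestions sum geometrically over the levels, so the pairs form an $O(2^j\log n)$-batch. Thus (P1) and (P3) hold. $\square$

### A.5 Regarding the Upper Bound

**Proof of Theorem 2.**

**Agents.** Take a complete binary tree with its root at level $J$ and its leaves at level 0. Call its nodes *slots*. An *agent* consists of a random plan from Lemma 5 and an independent fair coin for each level.

Each $m_J\in M_J$ determines a *reading*. This is a root-to-leaf path $\sigma_J,\dots,\sigma_0$ together with nodes $m_j\in M_j$, defined as follows.

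- If $s_j=s_{j-1}$, keep $m_{j-1}=m_j$ and go to the child chosen by the level-$j$ coin.
- If $s_j=2s_{j-1}$ and $m_j\in M_{j-1}$, keep $m_{j-1}=m_j$ and go left.
- Otherwise, let $m_{j-1}$ be the partner of $m_j$ in (P3) and go right.

Distinct readings of an agent through a level-$j$ slot have distinct $m_j$. The agent *sits at* $z_j$ in each level-$j$ slot that its readings visit. Given the plan, it visits a given level-$j$ slot with probability $q_j$, and $q_{j-1}\le q_j$.

**Avoiding collisions.** Take $k=\lfloor c_2n/\log^2n\rfloor$ independent agents, where $c_2$ is a small constant. Call a reading *clean* if, for every $1\le j\le J$, no other agent sits at $z_j$, $z_{j-1}$, $m_j$ or $m_{j-1}$ in either $\sigma_j$ or $\sigma_{j-1}$.

By Lemma 5, a reading is unclean with probability at most $8Jk\cdot O(\log n/n)\le1/4$, conditionally on its own agent. By Markov's inequality, with probability at least $1/2$ at least half of an agent's readings are clean. Hence, with probability at least $1/3$, this holds for at least $k/4$ agents.

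Fix a slot of level $j-1$ and a node $x$. The number of agents that visit the slot and have $x\in p_j\cup p_{j-1}$ is a sum of independent indicators. Its mean is at most $k2^j\,\mathbb EL(x)\le2^j$. By a Chernoff bound, all these numbers are $O(2^j\log n)$ with probability at least $1-1/n$.

Fix an outcome with both properties. Keep $k'=\lceil k/4\rceil$ of these agents, and keep $k'$ clean readings for each, which (P2) permits. Discard everything else. An agent is *present* in a slot if one of its kept readings visits that slot.

**Transitions.** Consider a tree edge from a level-$j$ slot to a child. Take the agents present in the child, and let $A$ be the set of their nodes $z_{j-1}$. By cleanliness, their pairs $\{z_j,z_{j-1}\}$ with $z_j\ne z_{j-1}$ are disjoint. By the congestion bound, these pairs form an $O(2^j\log n)$-batch. Let $\pi$ be a signed swap of it, which Lemma 4 places in $\mathcal G_{O(2^j\log^5n)}$.

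Assign to this edge the *transition* $F(\theta)\pi$. Here $F$ comes from Lemma 4 for the set $A$ and a sufficiently large $t=O(2^j\log n)$, with fresh parameters. The transition lies in $\mathcal G_{O(2^j\log^5n)}$ and has two properties.

1. For all $\theta$, it maps $e_{z_j}$ to $\pm e_{z_{j-1}}$ for every agent present in the child.
2. For any one agent, some $\theta$ makes it a signed permutation that maps $e_{m_j}$ to $\pm e_{m_{j-1}}$ for all that agent's kept readings through the child.

For property 2, note that by (P1) and cleanliness, these nodes $m_j,m_{j-1}$ avoid $A$ and are fixed by $\pi$. Either none of them has to move, or the required moves form part of the batch in (P3).

Now fix disjoint sets $X,Y$ of size $k'$. We add one more transition above the root. Let $A$ be the set of the agents' nodes $z_J$, which are distinct. Lemma 2 gives a batch pairing $Y\setminus A$ with $A\setminus Y$. Its signed swap $\pi$ maps $Y$ onto $A$, and maps $X$ onto a set $X'$ disjoint from $A$. This labels the agents by the elements $a\in Y$.

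Let $X_a$ be the set of nodes $m_J$ of the kept readings of agent $a$. It also avoids $A$. By Lemma 2, $X'\setminus X_a$ and $X_a\setminus X'$ can be paired by a $t_*$-batch. Use the transition $F(\theta)\pi$, with $F$ from Lemma 4 for $A$ and $t_*$. It always maps $e_a$ to $\pm e_{z_J}$. For any one agent $a$, it can be made a signed permutation that carries $X$ onto $X_a$.

**One block.** For a leaf $\sigma$, let $g_\sigma$ be the composition of all transitions leading to it. For arbitrary $G$-sparse matrices $B_\sigma$, put
$$Q=\sum_\sigma g_\sigma^{-1}B_\sigma g_\sigma.$$
Evaluate this sum up the tree with Lemma 3. The sum below a level-$j$ slot is a $t_j$-direction, where $t_0=1$ and $t_j\le2t_{j-1}+O(2^j\log^5n)$. Including the top transition, $Q$ is a $t$-direction with
$$t=O(2^J\log^6n+t_*\log^4n)=O(\tau\log^{10}n).$$

Consider a kept reading of agent $a$ that ends at $\sigma$. By (P1), $E_{z_0m_0}$ is $G$-sparse. By property 1, $g_\sigma e_a=\pm e_{z_0}$ for all parameters, so
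$$g_\sigma^{-1}E_{z_0m_0}g_\sigma=\pm e_a\,(e_{m_0}^\top g_\sigma).$$

Restrict the agent's $k'$ rows $e_{m_0}^\top g_\sigma$ to the columns $X$. By property 2, some choice of parameters makes them a signed permutation matrix. Their determinant is therefore a nonzero Laurent polynomial. Choose parameters at which the determinants of all $k'$ agents are nonzero.

As the $B_\sigma$ vary, $P_YQP_X$ now ranges over all matrices supported on $Y\times X$. Lemma 3(d) gives
$$I+\Delta\in\mathcal G_{O(\tau\log^{10}n)}\quad\text{for every $\Delta$ supported on }Y\times X.\tag{5}$$

**All matrices.** Cut each $U_r$ and its complement into pieces of size at most $k'$. This covers all off-diagonal entries by $O(\ell(n/k')^2)=O(\log^5n)$ blocks, each contained in a block as in (5). If $n$ is below our absolute constant, use single entries as blocks instead. In that case, (5) follows from Lemma 3(d) and the matrix $Q$ in the proof of Lemma 4.

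The map $(D,\Delta_1,\Delta_2,\dots)\mapsto D\prod_i(I+\Delta_i)$, with $D$ diagonal and $\Delta_i$ supported on the $i$-th block, is a submersion at $(I,0,0,\dots)$. So $\mathcal G_t$ has nonempty interior for some $t=O(\tau\log^{15}n)$.

The set $\mathcal F_t$ is semialgebraic. A semialgebraic set has the same dimension as its closure, and it has interior if that dimension is full (Bochnak et al., 1998, §2.8). Hence $\mathcal F_t$ contains a nonempty open set $\Omega$, and $\mathcal F_{2t}\supseteq\Omega^{-1}\Omega$ contains a neighborhood of $I$.

Every unipotent triangular matrix has a diagonal conjugate in this neighborhood, so it lies in $\mathcal F_{2t}$. Every invertible $M$ equals $M_1(M_1^{-1}M)$, and for generic $M_1$ both factors have $LDU$ decompositions. Finally, every matrix is a diagonal matrix multiplied on both sides by invertible ones.

Thus every matrix is a product of $O(t)$ rounds and one diagonal matrix. Each round has $O(\log n)$ $G$-sparse factors. Padding with identities completes the proof. $\square$

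### A.6 Regarding Attention and the Examples

**Proof of Theorem 3.** For (a), scale down the factors of Theorem 2 and compensate in $\Gamma^{(K)}$.

For (b), the product map on $K$-tuples of $G$-sparse matrices is onto. By Sard's theorem its Jacobian has full rank somewhere, and hence on a dense set. So the products $B_K\cdots B_1$ whose factors are positive on all edges and self-loops contain an open set.

For such factors, put $D_0=I$ and $D_k=\operatorname{diag}(B_k\cdots B_1\mathbf 1)$. The matrices $\mathcal A^{(k)}=D_k^{-1}B_kD_{k-1}$ are row-stochastic, and
$$B_K\cdots B_1=D_K\mathcal A^{(K)}\cdots\mathcal A^{(1)}.$$
Both normalizations leave row-stochastic scores unchanged. Hence the map from $\Gamma^{(K)}$ and the positive scores to $T^{(K)}$ has an image with interior.

This map is real-analytic on a connected domain. By Sard's theorem and analyticity, it has full rank on a dense set. So it attains a nonempty open set $\Omega$ even when the scores are confined to a given open set. Two heads attain $c(\Omega-\Omega)$ for every $c>0$, and these sets exhaust $\mathbb R^{n\times n}$. $\square$

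**Proof of Corollary 1.** (a) A set $S$ with $|S|\le n/2$ touches at most
$$|S|^2/2+|S||\partial S|\le\Big(1+\frac1{2h}\Big)|S||\partial S|$$
edges. Hence $m/(1+1/(2h))\le\mu\le2m$.

(b) Every nonempty $S$ with $|S|\le n/2$ has $|\partial S|\ge k$. So $h\ge2k/n$ and $\mu\ge kn$. If $G$ is $k$-regular, then also $\mu\le2m=kn$. $\square$

**The table.** The first row follows from Corollary 1(a), since adding edges cannot decrease $h$.

In the second graph, each clique keeps the three edges of the node it replaces. The cliques form a cover of cost at most $3n$, so $\tau=\Theta(n)$. To bound $h$, let $|S|\le n/2$, and suppose that $S$ contains $a$ whole cliques and splits $a'$ others. Each split clique contains a node of $\partial S$. So does each of the $\Omega(a)$ other cliques adjacent to the whole ones. Hence $|\partial S|=\Omega(a+a')=\Omega(|S|/\sqrt n)$. $\square$
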